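\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{enumitem,geometry,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\zer}{zer}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HR}{$(\text{HR-MMD})_{\alpha,\beta}$}
\newcommand{\NS}{$(\text{NS-HR})_{\alpha,\beta}$}

\title{Finite Length of High-Resolution Inertial Dynamics for Maximally Monotone Operators: A Necessary and Sufficient Condition}
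\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\sc Abstract.} Le and Simonetto introduced an inertial dynamic driven by the Yosida approximation $A_{\gamma(t)}$ of a maximally monotone operator, rescaled by a factor $\delta(t)$. They proved that its velocity is $o(1/t)$. We ask whether the velocity is integrable. Under a standard damping condition, and for essentially nondecreasing $\gamma$, we show that the trajectories have finite length for every maximally monotone operator with a zero in $\R^n$, $n\ge2$, if and only if $\int_{t_0}^t s\delta(s)\dd s=O(\gamma(t))$. In that case the length has a bound that does not depend on the operator, and no potential, error bound or \L ojasiewicz inequality is needed. Otherwise a smooth planar operator produces a convergent trajectory of infinite length. The positive result covers the system of Le and Simonetto and that of Attouch and Peypouquet. We prove the analogous characterization for the associated proximal algorithm and for the classical proximal point method.

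\section{Introduction}

\subsection{Problem and motivation}

Let $A$ be a maximally monotone operator on a real Hilbert space $\mathcal H$, with $S:=\zer A\neq\emptyset$. Write $J_{\gamma A}=(I+\gamma A)^{-1}$ and $A_\gamma=(I-J_{\gamma A})/\gamma$. To find a point of $S$, Le and Simonetto \cite{LS} proposed the following system on $[t_0,+\infty)$, $t_0>0$:
\[
\boxed{\ \ddot x+\frac{\alpha}{t}\dot x+\beta\ddt\Big[\delta(t)A_{\gamma(t)}(x)\Big]+\Big(1+\frac\beta t\Big)\delta(t)A_{\gamma(t)}(x)=0.\ }
\qquad(\text{HR-MMD})_{\alpha,\beta}
\]
When $A=\partial f$ for a convex function $f$, they call it \NS. Their model schedules are $\delta(t)=t^p$ and $\gamma(t)=ct^{p+2}$. Besides weak convergence, they obtain
\begin{equation}\label{eq:known}
\|\dot x(t)\|=o(1/t),\qquad \int_{t_0}^{+\infty}\Big(t\|\dot x\|^2+t^3\delta^2\|A_\gamma(x)\|^2\Big)\dd t<+\infty .
\end{equation}
These estimates allow a speed $1/(t\log t)$, so they do not decide whether the trajectory has finite length. We settle this question in $\R^n$.

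\subsection{Inertial dynamics with Yosida regularization}

Second-order dynamics with constant damping and a cocoercive operator were studied in \cite{AA,AM}. Attouch and Peypouquet \cite{AP} combined the damping $\alpha/t$ with a Yosida parameter of order $t^2$, which is the case $\beta=0$, $\delta\equiv1$ above. General damping, Newton-like corrections and splitting were treated in \cite{AC}, \cite{AL} and \cite{BH}, respectively. For a general operator, the integral estimates in these works are quadratic in the velocity, as in \eqref{eq:known}. Marcavillaca and Rold\'an \cite{MR} recently obtained rates for the trajectory and its velocity under metric subregularity. We know of no length estimate for these systems without a regularity assumption on $A$.

\subsection{Length of optimization trajectories}

Finite length is usually derived from a Kurdyka--\L ojasiewicz inequality \cite{BDLM} or from convexity of sublevel sets. The second approach goes back to Manselli and Pucci \cite{MP} and developed into the theory of self-contracted curves \cite{DDDL,DDD}. It applies to gradient flows, proximal sequences and other descent methods for convex functions \cite{DDDL,BD,GBR}. Inertia can destroy the conclusion: Ryu \cite{Ryu} gave a convex function on $\R^2$ for which $\ddot x+\frac3t\dot x+\nabla f(x)=0$ has a trajectory of infinite length. A monotone operator raises a further difficulty. It has no sublevel sets, and its own flow may be periodic.

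\subsection{Our approach: growth of the regularization in place of a potential}

The answer is governed by the condition
\begin{equation}\label{G}
\boxed{\ \int_{t_0}^t s\,\delta(s)\dd s=O\big(\gamma(t)\big).\ }\tag{G}
\end{equation}
To see why, put $u=J_{\gamma A}x$ and $w=x-u$. For $t\le t'$, monotonicity gives
\begin{equation}\label{eq:key}
\ip{w(t)}{u(t')-u(t)}\le\frac{\gamma(t)}{\gamma(t')}\,\ip{w(t')}{u(t')-u(t)} .
\end{equation}
Condition \eqref{G} makes $\gamma$ grow exponentially in the intrinsic time of the system. The distant future of $u$ then lies almost in a half-space, as it would for the gradient of a convex function. We use the convex hull of this future as a substitute for a sublevel set. Table~\ref{tab} lists some special cases.

\begin{table}[t]
\centering
\caption{Finite length for all maximally monotone operators with a zero in $\R^n$, $n\geq2$. In the first three rows $\alpha>1$ and $c(\alpha-1)^2>1$. For the last row see Corollary~\ref{cor:power}.}\label{tab}
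\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llc}
\hline
\textbf{Parameters}&\textbf{Dynamic}&\textbf{Finite length}\\\hline
$\delta=t^p$, $\gamma=ct^{p+2}$, $p>-2$& Le--Simonetto \cite{LS} (for $p>0$)& yes\\
$\beta=0$, $\delta=1$, $\gamma=ct^2$& Attouch--Peypouquet \cite{AP}& yes\\
$\beta=0$, $\delta=t^{-2}$, $\gamma=c$& heavy ball in the time $\log t$ \cite{AA,AM}& no\\
damping $\alpha_0/s^q$, $\gamma=cs^{2q}$, $q<1$& power-law damping \cite{AC,MR}& no\\\hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contribution of the paper}
\begin{enumerate}
\item \textbf{Finite length without a potential.} Under \eqref{G}, the length remaining after time $t$ is at most $C^{n^2}(\dist(x(t),S)+t\|\dot x(t)\|)$, with $C$ independent of $A$ and $n$ (Theorem~\ref{thm:suff}).
\item \textbf{Necessity.} For every admissible schedule that violates \eqref{G}, some $C^\infty$ monotone map of the plane has a convergent trajectory of infinite length (Theorem~\ref{thm:nec}).
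\item \textbf{Convex functions.} For \NS\ the length bound also holds under the hypotheses that \cite{LS} uses for optimization, and in the critical case $\alpha=3$ (Theorem~\ref{thm:convex}).
\item \textbf{Algorithms.} The characterization carries over to the proximal scheme whose analysis was left open in \cite{LS}, and to the proximal point method (Theorems~\ref{thm:alg} and~\ref{thm:ppa}).
\end{enumerate}

\subsection{Paper outline}
Section~2 sets up the first-order system and its energy. Section~3 proves a rectifiability criterion, and Section~4 contains the two main theorems. Section~5 treats convex functions. Section~6 discusses the roles of the damping and of the dimension. Section~7 deals with algorithms, and Section~8 concludes.

\section{First-order reformulation and Lyapunov function}

Throughout, $\alpha>1$, $\beta\ge0$, and $\delta,\gamma:[t_0,+\infty)\to(0,+\infty)$ are $C^1$. We set
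\[
a=\alpha-1,\qquad \eta(t)=\frac{t\delta(t)}{a\gamma(t)},
\]
and, along a trajectory,
\[
u=J_{\gamma A}x,\qquad w=x-u,\qquad v=\frac ta\big(\dot x+\beta\delta A_\gamma(x)\big),\qquad y=x+v .
\]
Multiplying \HR\ by $t/a$ shows that it is equivalent to
\begin{equation}\label{eq:sys}
\dot x=\frac at\,v-\frac{a\beta}{t}\,\eta w,\qquad \dot y=-\eta w .
\end{equation}
In particular,
\begin{equation}\label{eq:v}
\dot v=-\frac at\,v-\Big(1-\frac{a\beta}t\Big)\eta w .
\end{equation}
Both $J_{\gamma A}$ and $I-J_{\gamma A}$ are nonexpansive \cite{BC}. The right-hand side of \eqref{eq:sys} is therefore Lipschitz in $(x,y)$, locally uniformly in $t$, and it is continuous. So the data $x(t_0),\dot x(t_0)$ determine a unique global $C^1$ solution $(x,y)$. Note that $w/\gamma\in Au$ and $\|w\|\le\dist(x,S)$.

We shall also use the classical comparison
\begin{equation}\label{eq:comp}
\|x-J_{\lambda A}x\|\le\max\{1,\lambda/\lambda'\}\big(\|x'-J_{\lambda'A}x'\|+\|x-x'\|\big).
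\end{equation}
By nonexpansiveness it suffices to check it for $x=x'$. If $p$ and $p'$ are the two residuals, then $0\le\ip{p/\lambda-p'/\lambda'}{p'-p}\le(\|p\|/\lambda-\|p'\|/\lambda')(\|p'\|-\|p\|)$, which gives the claim.

\begin{Assumption}\label{ass:M}
The parameters satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\limsup_{t\to+\infty}t^2\delta(t)/\gamma(t)<(\alpha-1)^2$.
\item There is $M\ge1$ such that $\gamma(s)\le M\gamma(t)$ whenever $s\le t$.
\end{enumerate}
\end{Assumption}

\begin{remark}\label{rem:ass}
If $\delta$ is eventually nondecreasing and $t^2\delta=O(\gamma)$, then \eqref{G} holds. Thus \cite[Assumption~4.2]{LS}, with a finite limit of $\gamma/(t^2\delta)$, implies both Assumption~\ref{ass:M} and \eqref{G}. For $\delta=t^p$ and $\gamma=ct^{p+2}$ with $c(\alpha-1)^2>1$, Assumption~\ref{ass:M} holds for $p\ge-2$, and \eqref{G} holds exactly for $p>-2$.
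\end{remark}

For $z\in\mathcal H$ put
\[
\V_z(t)=\tfrac12\|y(t)-z\|^2+\tfrac12\|v(t)\|^2 .
\]
For $z\in S$ this is a multiple of the energy in \cite[Section~4]{LS}, with their parameter $\sigma$ equal to $a/2$. We need it for arbitrary anchors $z$.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{ass:M} there are $\theta\in(0,1)$ and $t_1\ge\max\{t_0,a\beta\}$, independent of $A$, such that for all $z\in\mathcal H$ and $t\ge t_1$,
\begin{equation}\label{eq:energy}
\dot\V_z\le\eta\Big[\ip{w}{z-u}-\theta\big(\|w\|^2+\|v\|^2\big)\Big].
\end{equation}
If $\mathcal H=\R^n$ and $\int_{t_0}^{+\infty}\eta=+\infty$, then $v(t)\to0$ and $x(t)$ converges to a point of $S$.
\end{lemma}

\begin{proof}
Choose $\theta$ and $t_1$ so that $\eta\le(1-\theta)^2a/t$ for $t\ge t_1$. Since $y-z=(u-z)+w+v$,
\[
\dot\V_z=\eta\ip w{z-u}-\eta\|w\|^2-\Big(2-\frac{a\beta}t\Big)\eta\ip wv-\frac at\|v\|^2 .
\]
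The inequality $2\eta\|w\|\|v\|\le(1-\theta)(\eta\|w\|^2+\frac at\|v\|^2)$ gives \eqref{eq:energy}.

For $z\in S$ we have $\ip w{z-u}\le0$. Hence $y$ is bounded and $\int\eta(\|w\|^2+\|v\|^2)<+\infty$. Under the additional hypotheses, $w\to0$, $v\to0$ and $y\to\bar x$ along some sequence of times tending to infinity. Since $\gamma$ is bounded below and the graph of $A$ is closed, $\bar x\in S$. Then $\V_{\bar x}$ is nonincreasing on $[t_1,+\infty)$ with lower limit $0$.
\end{proof}

\section{A rectifiability criterion}

\subsection{Two geometric lemmas}

\begin{lemma}\label{lem:tri}
Let $\varepsilon\in(0,1]$. Let $(\xi_j)$ and $(\nu_j)$ be finite sequences of unit vectors of $\R^n$ such that $\ip{\nu_j}{\xi_j}\ge\varepsilon$ and $\ip{\nu_j}{\xi_l}\ge0$ for $l\ge j$. Then some unit vector $\nu$ satisfies $\ip\nu{\xi_j}\ge(\varepsilon/2)^{n+1}$ for all $j$.
\end{lemma}

\begin{proof}
Let $p$ be the point of least norm in $\conv\{\xi_j\}$. By Carath\'eodory's theorem, $p$ is a convex combination $\sum_{i=1}^m\lambda_i\xi_{j_i}$ with $m\le n+1$ and $j_1<\dots<j_m$. Put $s_i=\lambda_1+\dots+\lambda_i$ and $s_0=0$. Then $\|p\|\ge\ip{\nu_{j_i}}p\ge\varepsilon\lambda_i-s_{i-1}$, and so
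\[
\|p\|+s_i\le(1+1/\varepsilon)(\|p\|+s_{i-1}).
\]
Hence $1\le(2/\varepsilon)^{n+1}\|p\|$. The vector $\nu=p/\|p\|$ satisfies $\ip\nu{\xi_j}\ge\|p\|$ for all $j$.
\end{proof}

A self-contracted sequence satisfies $\|p_j-p_i\|\le2\dist(p_i,\conv\{p_l:l\ge j\})$ for $i\le j$. The next lemma allows an arbitrary constant and an additive error. Its proof uses the mean width, as in \cite{MP,DDDL}. Lemma~\ref{lem:tri} replaces the bounds on pairwise angles used there and in \cite[Lemma~3.1]{DDD}, which also rests on Carath\'eodory's theorem.

\begin{lemma}\label{lem:width}
Let $K\ge1$. Let $p_0,\dots,p_N\in\R^n$ form a set of diameter at most $\Delta$, and let $m_0,\dots,m_N\in[0,\Delta]$. Put $Q_j=\conv\{p_j,\dots,p_N\}$ and suppose that
\begin{equation}\label{eq:hyp}
\|p_j-p_i\|+\Big(\sum_{l=i}^jm_l^2\Big)^{1/2}\le K\big(\dist(p_i,Q_j)+m_i\big)\qquad(0\le i\le j\le N).
\end{equation}
Then $\sum_{j=0}^N m_j\le C^{n^2}\Delta$, where $C$ depends only on $K$.
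\end{lemma}

\begin{proof}
Set $L=\lceil9K^2\rceil$, $\kappa=(4K)^{-(n+1)}$ and $\Sigma=\sum_jm_j$. We may assume $N\ge L$. Let $W_j$ be the average of $\max_{l\ge j}\ip\xi{p_l-p_N}$ over the ball $\|\xi\|\le2$. The integrand is nonincreasing in $j$ and lies in $[0,2\Delta]$. For $i\le N-L$ put $d_i=\dist(p_i,Q_{i+L})$. We claim that
\begin{equation}\label{eq:drop}
d_i\le m_i+(4/\kappa)^{n+1}(W_i-W_{i+L}).
\end{equation}

Only the case $d_i>m_i$ needs proof. For $j\ge i+L$ we then have $\dist(p_i,Q_j)>m_i$, so \eqref{eq:hyp} gives $\|p_j-p_i\|\le2K\dist(p_i,Q_j)$. Let $\nu_j$ be the unit vector pointing from $p_i$ to its projection on $Q_j$. It satisfies $\ip{\nu_j}{p_l-p_i}\ge\dist(p_i,Q_j)$ for $l\ge j$. Apply Lemma~\ref{lem:tri} to the directions of the vectors $p_j-p_i$, with $\varepsilon=1/(2K)$. We get a unit vector $\nu$ with $\ip\nu{p_j-p_i}\ge\kappa\|p_j-p_i\|$ for all $j\ge i+L$. Consequently,
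\[
\ip\xi{p_j-p_i}\le-\tfrac\kappa2d_i\qquad\text{whenever }\|\xi+\nu\|\le\tfrac\kappa2\text{ and }j\ge i+L .
\]
These $\xi$ fill a fraction $(\kappa/4)^n$ of the ball of radius $2$. Thus $W_i-W_{i+L}\ge(\kappa/4)^{n+1}d_i$, which proves \eqref{eq:drop}.

By the Cauchy--Schwarz inequality, \eqref{eq:hyp} and \eqref{eq:drop},
\[
L^{-1/2}\sum_{l=i+1}^{i+L}m_l\le2Km_i+K(4/\kappa)^{n+1}(W_i-W_{i+L}).
\]
Sum over $0\le i\le N-L$. All but at most $2L$ of the $m_l$ occur $L$ times on the left, so
\[
\sqrt L\,(\Sigma-2L\Delta)\le2K\Sigma+2KL(4/\kappa)^{n+1}\Delta .
\]
Since $\sqrt L\ge3K$, the conclusion follows.
\end{proof}

\subsection{From an energy inequality to finite length}

In the next statement, $E(\tau,z)$ measures the failure of $z$ to be a valid anchor at time $\tau$.

\begin{proposition}\label{prop:crit}
Let $K\ge1$, $r\in(0,1]$ and $R\ge0$. Let $u,w:[0,+\infty)\to\R^n$ be piecewise continuous, let $y(\tau)=y(0)-\int_0^\tau w$, and let $E(\tau,\cdot):\R^n\to[0,+\infty]$ be convex for each $\tau$. Put
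\[
\rho(\tau)=Re^{-r\tau}+\int_0^{\tau+1}e^{-r(\tau-\sigma)}\|w(\sigma)\|\dd\sigma .
\]
Suppose that:
\begin{enumerate}[label=(\alph*)]
\item $\|w(\tau)\|+\|u(\tau)-y(\tau)\|\le K\rho(\tau)$ for all $\tau$;
\item $E(\tau,u(\sigma))\le Ke^{-r(\sigma-\tau)}\|w(\sigma)\|\,\|u(\sigma)-u(\tau)\|$ for all $\tau\le\sigma$;
\item for all integers $0\le i<j$ and all $z$ in the convex hull of the range of $u$,
\[
\|y(j)-z\|^2+\int_i^j\|w\|^2\le K\Big(\|y(i)-z\|^2+\rho(i)^2+\sum_{l=0}^j\ \sup_{l\le\tau\le l+1}E(\tau,z)\Big);
\]
\item $\sup_\tau\|y(\tau)-y(0)\|+\big(\int_0^{+\infty}\|w\|^2\big)^{1/2}\le KR$.
\end{enumerate}
Then $\int_0^{+\infty}\|w\|\le C^{n^2}R$, where $C$ depends only on $K$ and $r$.
\end{proposition}

\begin{proof}
The bound in (b) involves future values of $w$, which may be much larger than the present one. We therefore select the times at which this does not happen, a device similar to the frequency envelopes of \cite{Tao}. Below, $C$ depends only on $K$ and $r$. We may assume $R>0$.

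\textbf{Step 1: Dominant indices.} Put $\varepsilon=r/4$, $\mu_0=KR$, and $\mu_j=(\int_j^{j+1}\|w\|^2)^{1/2}$ for $j\ge1$. By (d), $\int_j^{j+1}\|w\|\le\mu_j\le KR$ for all $j\geq 0$. Call $j$ \emph{dominant} if $\mu_l\le e^{\varepsilon|l-j|}\mu_j$ for every $l\ge0$.

Given $l$, let $j$ maximize $e^{-\varepsilon|j-l|}\mu_j$. The triangle inequality shows that $j$ is dominant, and clearly $\mu_l\le e^{-\varepsilon|j-l|}\mu_j$. Therefore
\begin{equation}\label{eq:dom}
\int_0^{+\infty}\|w\|\le\sum_l\mu_l\le C\sum_{j\text{ dominant}}\mu_j .
\end{equation}
Let $j$ be dominant. Since $\mu_l\le e^{\varepsilon|l-\tau|}e^{\varepsilon|\tau-j|}\mu_j$, we have
\[
\rho(\tau)\le C\sum_le^{-r|\tau-l|}\mu_l\le Ce^{\varepsilon|\tau-j|}\mu_j .
\]
Using (a) and integrating $w$ between $j$ and $\tau$, we obtain
\begin{equation}\label{eq:env}
\rho(\tau)+\|w(\tau)\|+\|u(\tau)-y(j)\|\le Ce^{\varepsilon|\tau-j|}\mu_j\qquad(\tau\ge0).
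\end{equation}

\textbf{Step 2: The distant future provides anchors.} Let $j$ be dominant, $L\ge2$, $\tau\le j+2$ and $\sigma\ge j+L$. Both $|\sigma-j|$ and $|\tau-j|$ are at most $\sigma-\tau+2$. By (b) and \eqref{eq:env},
\[
E(\tau,u(\sigma))\le Ce^{-(r-2\varepsilon)(\sigma-\tau)}\mu_j^2\le Ce^{-r(j+L-\tau)/2}\mu_j^2 .
\]
By convexity, the last bound holds for $E(\tau,z)$ whenever $z\in Z_j:=\conv\{u(\sigma):\sigma\ge j+L\}$. For such $z$,
\[
K\sum_{l=0}^{j+1}\ \sup_{l\le\tau\le l+1}E(\tau,z)\le Ce^{-rL/2}\mu_j^2 .
\]
Fix $L=L(K,r)$ so that the right-hand side is at most $\mu_j^2/2$. For dominant $i,j$ with $1\le i\le j$, apply (c) to the pair $(i,j+1)$. Since $\rho(i)\le C\mu_i$, this gives
\begin{equation}\label{eq:anch}
\|y(j+1)-z\|^2+\frac12\sum_{l=i}^j\mu_l^2\le C\big(\|y(i)-z\|^2+\mu_i^2\big)\qquad(z\in Z_j).
\end{equation}

\textbf{Step 3: Conclusion.} For dominant $j\ge1$ put $p_j=u(j+L)$. By \eqref{eq:env}, $p_j$ is within $C\mu_j$ of both $y(j)$ and $y(j+1)$. From \eqref{eq:anch} and $\|p_j-p_i\|\le\|p_j-z\|+\|p_i-z\|$ we get
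\[
\|p_j-p_i\|+\Big(\sum_{l=i}^j\mu_l^2\Big)^{1/2}\le C\big(\|p_i-z\|+\mu_i\big)\qquad(z\in Z_j).
\]
The convex set $Z_j$ contains $p_l$ for every dominant $l\ge j$. Hence Lemma~\ref{lem:width} applies to any finite set of dominant indices $j\ge1$, with $m_j=\mu_j$. By (d) we may take $\Delta=CR$. Together with \eqref{eq:dom} and $\mu_0=KR$, this proves the proposition.
\end{proof}

\section{Length of the trajectories of \HR}

\subsection{Sufficiency of the growth condition}

\begin{theorem}\label{thm:suff}
Suppose that Assumption~\ref{ass:M} and \eqref{G} hold. There is a constant $C$, depending only on $\alpha,\beta,\delta,\gamma$, with the following property. For every $n$, every maximally monotone $A$ on $\R^n$ with $S\ne\emptyset$, every trajectory of \HR\ and every $t\ge t_0$,
\begin{equation}\label{eq:main}
\int_t^{+\infty}\Big(\|\dot x(s)\|+s\delta(s)\|A_{\gamma(s)}(x(s))\|\Big)\dd s\le C^{n^2}\Big(\dist(x(t),S)+t\|\dot x(t)\|\Big).
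\end{equation}
\end{theorem}

\begin{proof}
We reduce \eqref{eq:main} to a bound on $\int\eta\|w\|$, change time, and verify the hypotheses of Proposition~\ref{prop:crit}. Denote the lower limit of integration by $t_*$. Let $z_*$ be the projection of $x(t_*)$ on $S$, and put
\[
R=\|x(t_*)-z_*\|+\|v(t_*)\| .
\]
Since $\|v\|\le\frac ta\|\dot x\|+\beta\eta\|w\|$ and $\eta$ is bounded, it suffices to bound the integral by $C^{n^2}R$. On $[t_0,t_1]$ the right-hand sides of \eqref{eq:sys} have norm at most $C(\|x-z_*\|+\|v\|)$. By Gronwall's lemma we may thus assume $t_*\ge t_1$. No constant below depends on $t_*$.

\textbf{Step 1: Reduction.} By \eqref{eq:v}, almost everywhere on $[t_1,+\infty)$,
\begin{equation}\label{eq:normv}
\ddt\|v\|\le-\frac at\|v\|+\eta\|w\| .
\end{equation}
Integrating and using \eqref{eq:sys}, we find $\int_{t_*}^{+\infty}\|\dot x\|\le R+2\int_{t_*}^{+\infty}\eta\|w\|$. Moreover $t\delta\|A_\gamma(x)\|=a\eta\|w\|$. So we must prove
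\begin{equation}\label{eq:goal}
\int_{t_*}^{+\infty}\eta\|w\|\le C^{n^2}R .
\end{equation}
Inequality \eqref{eq:energy} with $z=z_*$ gives
\begin{equation}\label{eq:apriori}
\sup_{t\ge t_*}\|y(t)-z_*\|^2+\int_{t_*}^{+\infty}\eta\|w\|^2\le CR^2 .
\end{equation}
If $\eta$ is integrable, \eqref{eq:goal} follows from the Cauchy--Schwarz inequality. Otherwise we regard all quantities as functions of the \emph{intrinsic time} $\tau=\int_{t_*}^t\eta\in[0,+\infty)$. Then $\mathrm dy/\mathrm d\tau=-w$, the integral in \eqref{eq:goal} equals $\int_0^{+\infty}\|w\|\dd\tau$, and \eqref{eq:apriori} gives (d).

\textbf{Step 2: Exponential growth of $\gamma$.} Since $\gamma\eta=t\delta/a$, condition \eqref{G} gives a constant $M_1$ with $\int_0^\sigma\gamma\dd\tau\le M_1\gamma(\sigma)$. By Assumption~\ref{ass:M}(ii), $(\sigma-\tau)\gamma(\tau)\le MM_1\gamma(\sigma)$ for $\tau\le\sigma$. Thus $\gamma(\tau+\ell)\ge2\gamma(\tau)$ for $\ell=2MM_1$. Iterating, and using Assumption~\ref{ass:M}(ii) once more,
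\begin{equation}\label{eq:exp}
\gamma(\tau)\le2Me^{-r(\sigma-\tau)}\gamma(\sigma)\qquad(\tau\le\sigma)
\end{equation}
for any $0<r\le(\log2)/\ell$. As $t\eta$ is bounded, we can fix such an $r\le1/2$ with $r\,t\eta(t)\le a$ for all $t$.

\textbf{Step 3: Hypothesis (a).} By \eqref{eq:normv}, $\frac{\mathrm d}{\mathrm d\tau}\|v\|\le-r\|v\|+\|w\|$. Hence
\begin{equation}\label{eq:vconv}
\|v(\sigma)\|\le Re^{-r\sigma}+\int_0^\sigma e^{-r(\sigma-s)}\|w(s)\|\dd s .
\end{equation}
For $\sigma\in[\tau,\tau+1]$ it follows that $\|v(\sigma)\|\le\rho(\tau)$. Also $\|y(\sigma)-y(\tau)\|\le\int_\tau^{\tau+1}\|w\|\le\rho(\tau)$. So $\|x(\sigma)-x(\tau)\|\le3\rho(\tau)$, and \eqref{eq:comp} yields
\[
\|w(\tau)\|\le M\big(\|w(\sigma)\|+3\rho(\tau)\big).
\]
Averaging over $\sigma\in[\tau,\tau+\frac12]$ gives $\|w(\tau)\|\le5M\rho(\tau)$. Since $y-u=v+w$, (a) holds.

\textbf{Step 4: Hypotheses (b) and (c).} Take $E(\tau,z)=\max\{0,\ip{w(\tau)}{z-u(\tau)}\}$, which is convex in $z$. Then (b) follows from \eqref{eq:key} and \eqref{eq:exp}. Integrating \eqref{eq:energy} gives
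\[
\V_z(j)+\theta\int_i^j\|w\|^2\dd\tau\le\V_z(i)+\int_i^jE(\tau,z)\dd\tau ,
\]
which implies (c) because $\|v(i)\|\le\rho(i)$. Proposition~\ref{prop:crit} now gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
The resolvent identity gives $\|\dot u\|\le\|\dot x\|+|\dot\gamma|\,\|A_\gamma(x)\|$ almost everywhere. If $|\dot\gamma|=O(t\delta)$, as for the polynomial schedules, the curve $J_{\gamma(t)A}x(t)$ therefore has finite length too. By contrast, for a fixed point $x$, the Tikhonov path $\gamma\mapsto J_{\gamma A}x$ can have infinite length even for a convex function on the plane \cite{BP}.
\end{remark}

\subsection{Necessity of the growth condition}

\begin{theorem}\label{thm:nec}
Suppose that Assumption~\ref{ass:M} holds and \eqref{G} fails. For any initial data in $\R^2$ there is a monotone, globally Lipschitz, $C^\infty$ map $A:\R^2\to\R^2$ with a unique zero, such that the trajectory of \HR\ converges to this zero and has infinite length.
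\end{theorem}

A continuous monotone map is maximally monotone. Taking the product with the identity gives examples in every dimension $n\ge2$.

The proof inserts slow rotations in smaller and smaller discs. Identify $\R^2$ with $\mathbb C$, and write $\D(\xi,\varepsilon)$ for the closed disc of center $\xi$ and radius $\varepsilon$. Fix a $C^\infty$ function $\phi$ with $\phi=0$ on $[0,1]$, $\phi>0$ on $(1,+\infty)$, $\phi=1$ on $[2,+\infty)$ and $0\le\phi'\le2$. Define
\[
B(x)=4\phi(|x|)\frac x{|x|}+\mathrm i\,\phi(|x|)^2x,\qquad B_{\xi,\varepsilon}(x)=\varepsilon B\Big(\frac{x-\xi}\varepsilon\Big).
\]
In the polar frame at $|x|=s$, the symmetric part of the Jacobian of $B$ is
\[
\begin{pmatrix}4\phi'&s\phi\phi'\\ s\phi\phi'&4\phi/s\end{pmatrix},
\qquad\text{with determinant }\ \frac{\phi\phi'}s\big(16-s^3\phi\phi'\big)\ge0 .
\]
So $B_{\xi,\varepsilon}$ is monotone. It is $C^\infty$ with bounded derivatives of every positive order, and it vanishes on $\D(\xi,\varepsilon)$. Outside this disc, $\ip{B_{\xi,\varepsilon}(x)}{x-\xi}>0$.

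We also need continuity with respect to the operator. Let $A,\tilde A$ be continuous and monotone, and let $u=J_{\gamma A}x$. Then $u=J_{\gamma\tilde A}(x+\gamma(\tilde A-A)u)$, whence
\begin{equation}\label{eq:pert}
\|J_{\gamma\tilde A}x-u\|\le\gamma\|(\tilde A-A)u\| .
\end{equation}
By Gronwall's lemma, the solutions of \eqref{eq:sys} with the same data $x(t_0),\dot x(t_0)$ satisfy
\begin{equation}\label{eq:cont}
\sup_{[t_0,T]}\big(\|\tilde x-x\|+\|\tilde y-y\|\big)\le C_T\sup_{t\in[t_0,T]}\|(\tilde A-A)u(t)\| .
\end{equation}

\begin{lemma}\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:nec}, fix the initial data and $N>0$. Let $A$ be continuous and monotone on $\R^2$, and let its zero set be a closed disc $D$ of radius $2\varrho>0$. Then there is a disc $\D(\xi,\varepsilon)$ in the interior of $D$, with $\varepsilon\le\varrho/8$, such that the trajectory for $A+\omega B_{\xi,\varepsilon}$ has length greater than $N$ for some arbitrarily small values of $\omega>0$. The zero set of $A+\omega B_{\xi,\varepsilon}$ is $\D(\xi,\varepsilon)$.
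\end{lemma}

\begin{proof}
Since \eqref{G} fails and $\gamma$ is bounded below, there are $T_m\to+\infty$ such that, for every fixed $s$,
\begin{equation}\label{eq:fail}
\int_s^{T_m}\gamma\eta\to+\infty,\qquad\gamma(T_m)\Big/\int_s^{T_m}\gamma\eta\to0 .
\end{equation}
As $\int_s^{T}\gamma\eta\le M\gamma(T)\int_s^T\eta$, the function $\eta$ is not integrable. By Lemma~\ref{lem:energy}, the trajectory for $A$ converges to some $\bar x\in D$, and $\V_{\bar x}(t)\to0$.

\textbf{Step 1: A long spiral in $D$.} Choose $\xi$ with $|\bar x-\xi|=\varrho$ and $\D(\xi,\varrho)\subset D$. Take $\Lambda\ge1$ with $\varrho\Lambda>2N$, and put $\varepsilon=\varrho/(8\Lambda)$. The claim about the zero set follows by taking the inner product with $x-\xi$. The curve
\[
\zeta(\lambda)=\xi+\Big(1-\frac{4\varepsilon\lambda}\varrho\Big)e^{-\mathrm i\lambda}(\bar x-\xi),\qquad0\le\lambda\le\Lambda,
\]
lies in $D$, solves $\zeta'=-B_{\xi,\varepsilon}(\zeta)$, and has length at least $\varrho\Lambda/2>N$. Fix an inscribed polygon of length greater than $N$. Every curve that passes close enough to its vertices, in order, has length greater than $N$.

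\textbf{Step 2: The trajectory follows the spiral.} For $s\ge t_1$ and $T=T_m>s$, put
\[
\omega=\Lambda\Big/\int_s^T\gamma\eta,\qquad z(t)=\zeta\Big(\omega\int_s^t\gamma\eta\Big),\qquad\hat w(t)=\omega\gamma(t)B_{\xi,\varepsilon}(z(t))\qquad(s\le t\le T).
\]
Let $x,y,u,v,w$ now refer to $\tilde A=A+\omega B_{\xi,\varepsilon}$. We have $\dot z=-\eta\hat w$. Since $A$ vanishes on $D$, we also have $\hat w=\gamma\tilde A(z)$, so that $\ip{w-\hat w}{z-u}\le0$. By \eqref{eq:energy},
\begin{align*}
\ddt\V_{z(t)}(t)&\le\eta\Big[\ip w{z-u}+\ip{\hat w}{y-z}-\theta\big(\|w\|^2+\|v\|^2\big)\Big]\\
&\le\eta\Big[\ip{\hat w}{w+v}-\theta\big(\|w\|^2+\|v\|^2\big)\Big]\le\frac{\eta}{2\theta}\|\hat w\|^2 .
\end{align*}
Hence, for $s\le t\le T$,
\[
\frac14\|x(t)-z(t)\|^2\le\V_{z(t)}(t)\le\V_{\bar x}(s)+\frac{M\Lambda^2\max|\zeta'|^2}{2\theta}\cdot\frac{\gamma(T)}{\int_s^T\gamma\eta}.
\]
Let $m\to+\infty$. By \eqref{eq:fail}, both $\omega$ and the last term tend to $0$. By \eqref{eq:cont}, $\V_{\bar x}(s)$ tends to its value for $A$, which is as small as we wish if $s$ is large. Step~1 concludes the proof.
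\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Start with $A^0=B_0=B$, $D_0=\D(0,1)$ and $\sigma_0=1$. Given $A^{j-1}$, apply Lemma~\ref{lem:step} with $N=j$. It provides a disc $D_j=\D(\xi_j,\varepsilon_j)$, the map $B_j=B_{\xi_j,\varepsilon_j}$, and $A^j=A^{j-1}+\omega_jB_j$. We take $\omega_j$ so small that the derivatives of $\omega_jB_j$ of orders $1,\dots,j$ are bounded by $2^{-j}$, and
\[
\omega_j|B_j(x)|\le2^{-j}\big(\min_{i<j}\sigma_i\big)(1+|x|)\qquad(x\in\R^2).
\]
The trajectory for $A^j$ has an inscribed polygon of length greater than $j$. By \eqref{eq:cont} there is $\sigma_j>0$ such that this remains true for every continuous monotone $\tilde A$ with $|\tilde A-A^j|\le\sigma_j(1+|\cdot|)$. This completes the induction step.

The limit $A=\lim_jA^j$ is monotone, Lipschitz and $C^\infty$. It satisfies $|A-A^j|\le\sigma_j(1+|\cdot|)$ for every $j$, so its trajectory has infinite length.

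The discs $D_j$ shrink to a point $\bar\xi$ that is interior to each of them, and $A(\bar\xi)=0$. If $A(x)=0$, then the nonnegative numbers $\ip{B_j(x)}{x-\bar\xi}$ all vanish. Since $\ip{B_j(x)}{x-z}\ge0$ for all $z\in D_j$, this forces $B_j(x)=0$ for every $j$. Thus $x=\bar\xi$. Convergence follows from Lemma~\ref{lem:energy}.
\end{proof}

\section{Extension to the optimization setting}

Let $A=\partial f$, where $f$ is proper, convex and lower semicontinuous. Then $A_\gamma$ is the gradient of the Moreau envelope $f_\gamma$. As in \cite{LS}, the constant in Assumption~\ref{ass:M}(i) can be traded for a restriction on the growth of $\delta$.

\begin{Assumption}\label{ass:F}
We have $t^2\delta=O(\gamma)$, and there is $M_2$ such that $\dot\gamma(t)\ge0$ and $-M_2\le t\dot\delta(t)/\delta(t)\le\alpha-3$ for all large $t$.
\end{Assumption}

\begin{theorem}\label{thm:convex}
Suppose that Assumption~\ref{ass:F} and \eqref{G} hold. Then \eqref{eq:main} holds for \NS, for every such $f$ on $\R^n$ that has a minimizer, with $C$ independent of $f$ and $n$.
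\end{theorem}

\begin{proof}
Choose $t_1\ge\max\{t_0,a\beta\}$ beyond which the inequalities of Assumption~\ref{ass:F} hold. For $z\in\operatorname{dom}f$ put
\[
E(t,z)=\gamma\max\{0,f(z)-f(u)\},\qquad
\psi=\gamma\big(f_\gamma(x)-f(z)\big)=\tfrac12\|w\|^2+\gamma\big(f(u)-f(z)\big),
\]
and let $E=+\infty$ for other $z$. The definition of $f_\gamma$ and the inclusion $w/\gamma\in\partial f(u)$ give
\begin{equation}\label{eq:psi}
-E\le\psi\le\tfrac12\|x-z\|^2,\qquad\ip w{x-z}\ge\psi+\tfrac12\|w\|^2 .
\end{equation}
Consider the usual energy, anchored at $z$:
\[
\mathcal U_z=\tfrac12\|y-z\|^2+\frac{t^2\delta}{a^2}\big(f_\gamma(x)-f(z)\big)=\tfrac12\|y-z\|^2+\frac{t\eta}a\,\psi .
\]
The function $(\gamma,x)\mapsto f_\gamma(x)$ is $C^1$ and nonincreasing in $\gamma$. By \eqref{eq:sys}, $\frac ta\ip w{\dot x}\le\ip wv$. Hence, for $t\ge t_1$,
\begin{align*}
\dot{\mathcal U}_z&\le\eta\Big[-\ip w{y-z}+\ip wv+\frac{2+t\dot\delta/\delta}a\,\psi\Big]\\
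&\le\eta\Big[-\tfrac12\|w\|^2-\frac{\alpha-3-t\dot\delta/\delta}a\,\psi\Big]\le\eta\Big[-\tfrac12\|w\|^2+CE\Big].
\end{align*}
Integrate, and use \eqref{eq:psi} and the boundedness of $t\eta$. For $t_1\le s\le t$ we obtain
\begin{equation}\label{eq:cvx}
\|y(t)-z\|^2+\int_s^t\eta\|w\|^2\le C\Big(\|y(s)-z\|^2+\|v(s)\|^2+E(t,z)+\int_s^t\eta E(\cdot,z)\Big).
\end{equation}

For $z\in S$ we have $E=0$, so \eqref{eq:apriori} holds. Apart from \eqref{eq:apriori}, the proof of Theorem~\ref{thm:suff} up to Step~3 uses only \eqref{G}, the boundedness of $t\eta$ and Assumption~\ref{ass:M}(ii). All three hold here. Hypothesis (c) follows from \eqref{eq:cvx}. Hypothesis (b) follows from \eqref{eq:exp} and the subgradient inequality $f(u(\sigma))-f(u(\tau))\le\ip{w(\sigma)}{u(\sigma)-u(\tau)}/\gamma(\sigma)$. Proposition~\ref{prop:crit} applies.
\end{proof}

\begin{remark}
By Remark~\ref{rem:ass}, Theorem~\ref{thm:convex} covers \cite[Assumption~3.1]{LS}. It also covers the critical equation $\ddot x+\frac3t\dot x+\nabla f_{ct^2}(x)=0$ for every $c>0$. Without the smoothing, this equation can have trajectories of infinite length \cite{Ryu}.
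\end{remark}

\section{Discussion on damping and dimension}

\noindent\textbf{The damping.} The power-law family studied in \cite{AC,MR} is
\begin{equation}\label{eq:power}
x''(s)+\frac{\alpha_0}{s^q}x'(s)+A_{cs^{2q}}(x(s))=0,\qquad s\ge s_0>0,\quad\alpha_0>1,\quad0\le q\le1 .
\end{equation}
Within this family, only the most rapidly vanishing damping guarantees finite length.

\begin{corollary}\label{cor:power}
Let $n\ge2$. Assume that $c\alpha_0^2>1$ if $q<1$, and that $c(\alpha_0-1)^2>1$ if $q=1$. The trajectories of \eqref{eq:power} have finite length for all maximally monotone operators with a zero in $\R^n$ if and only if $q=1$.
\end{corollary}

\begin{proof}
The case $q=1$ is contained in Theorem~\ref{thm:suff}. For $q<1$ put $d(s)=\alpha_0s^{-q}$ and $g(s)=\int_s^{+\infty}\exp(-\int_s^\sigma d)\dd\sigma$. Then $g'=dg-1$, and $g(s)\sim s^q/\alpha_0$ by l'H\^opital's rule. In the time $t=\exp\int_{s_0}^s1/g$ we have
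\[
\ddot x+\frac2t\dot x=\frac{g^2}{t^2}\big(x''+d(s)x'\big).
\]
So \eqref{eq:power} becomes \HR\ with $\alpha=2$, $\beta=0$, $\delta=g^2/t^2$ and $\gamma=cs^{2q}$. Since $t^2\delta/\gamma\to1/(c\alpha_0^2)<1$, Assumption~\ref{ass:M} holds. But $\int t\delta\dd t=\int g\dd s$ is of order $s^{q+1}$, which is not $O(s^{2q})$. Theorem~\ref{thm:nec} applies, and length does not depend on the parametrization.
\end{proof}

\noindent\textbf{The dimension.} Finite dimension is needed even for linear operators. Suppose that Assumption~\ref{ass:M} holds and $\int\eta=+\infty$. Let $\chi_\lambda$ be the scalar trajectory for $Ax=\lambda x$, $\lambda>0$, that starts from $1$ at rest. Then $\chi_\lambda(t)\to0$ as $t\to+\infty$ by Lemma~\ref{lem:energy}, and $\chi_\lambda\to1$ locally uniformly as $\lambda\to0$ by \eqref{eq:cont}. Starting from $T_0=t_0$, choose inductively $\lambda_j\le1$ and $T_j>T_{j-1}$ with $\chi_{\lambda_j}(T_{j-1})>3/4$ and $\chi_{\lambda_j}(T_j)<1/4$.

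For $A=\operatorname{diag}(\lambda_j)$ on $\ell^2$, the trajectory starting at rest from $(\xi_j)$ has length at least $\frac12\sum_j|\xi_j|$. This is infinite for $\xi_j=1/j$. In $\R^n$, the same example shows that the constant in \eqref{eq:main} is at least $\sqrt n/2$.

\section{Discretization}

\subsection{The high-resolution proximal algorithm}

Let $h>0$, let $(\delta_k)$ and $(\gamma_k)$ be positive sequences, and put $g_k=A_{\gamma_k}(x_k)$. Given $x_0,x_1$, consider for $k\ge1$
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{k+1}+h^2\delta_{k+1}g_{k+1}={}&x_k+\Big(1-\frac\alpha k\Big)(x_k-x_{k-1})\\
&-\beta h(\delta_kg_k-\delta_{k-1}g_{k-1})-\frac{\beta h}k\delta_{k-1}g_{k-1}.
\end{aligned}
\end{equation}
For $A=\partial f$ this is the scheme of \cite[Section~6]{LS}, where our $\alpha$ is written $\alpha h$. For $\beta=0$ and $\delta_k=1$ it is the regularized inertial proximal algorithm of \cite{AP}.

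\begin{theorem}\label{thm:alg}
Let $n\ge2$. Assume that $\limsup_k(kh)^2\delta_k/\gamma_k<(\alpha-1)^2$ and that $\gamma_j\le M\gamma_k$ for $j\le k$. The sequences \eqref{eq:alg} have finite length for all maximally monotone operators with a zero in $\R^n$ if and only if $\sum_{j\le k}j\delta_j=O(\gamma_k)$. In that case there are $C$ and $k_1$, independent of $A$ and $n$, such that
\[
\sum_{j\ge k}\|x_{j+1}-x_j\|\le C^{n^2}\big(\dist(x_k,S)+k\|x_k-x_{k-1}\|\big)\qquad(k\ge k_1).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Reformulation and energy.} Put $w_k=\gamma_kg_k$, $u_k=x_k-w_k$ and
\[
y_k=x_{k-1}+\frac{k-1}a\big(x_k-x_{k-1}+\beta h\delta_{k-1}g_{k-1}\big),\qquad v_k=y_k-x_k .
\]
For $k>\max\{2,\alpha\}$ put
\[
\eta_k=\frac{h^2(k-1)\delta_k}{a\gamma_k},\qquad b_k=\frac a{k-\alpha},\qquad\epsilon_k=\frac{a\beta(k-1)}{h(k-2)(k-\alpha)} .
\]
Multiplying \eqref{eq:alg} by $k/a$ gives the first identity below, with $k+1$ in place of $k$. The second restates the definition of $v_k$:
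\begin{equation}\label{eq:dsys}
y_k-y_{k-1}=-\eta_kw_k,\qquad x_k-x_{k-1}=b_kv_k-\epsilon_k\eta_{k-1}w_{k-1}.
\end{equation}
Choose $\theta\in(0,1)$ and $k_1$ so that $\max\{\eta_{k-1},\eta_k\}\le(1-\theta)^2b_k$, $b_k\le1/2$ and $\epsilon_k\le\theta$ for $k\ge k_1$. Define
\[
\V_k(z)=\tfrac12\big(\|y_k-z\|^2+\|v_k\|^2+\theta\eta_k\|w_k\|^2\big).
\]
Apply $\frac12\|p\|^2-\frac12\|p'\|^2\le\ip p{p-p'}$ to the first two terms, and estimate $2\eta_k\ip{w_k}{v_k}$ as in Lemma~\ref{lem:energy}. The remaining cross term satisfies $\epsilon_k\eta_{k-1}\ip{w_{k-1}}{v_k}\le\frac\theta2(\eta_{k-1}\|w_{k-1}\|^2+b_k\|v_k\|^2)$. We obtain
\begin{equation}\label{eq:denergy}
\V_k(z)-\V_{k-1}(z)\le\eta_k\Big[\ip{w_k}{z-u_k}-\frac\theta2\big(\|w_k\|^2+\|v_k\|^2\big)\Big].
\end{equation}
Subtracting the two identities in \eqref{eq:dsys} also gives
\begin{equation}\label{eq:dv}
(1+b_k)\|v_k\|\le\|v_{k-1}\|+\eta_k\|w_k\|+\eta_{k-1}\|w_{k-1}\| .
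\end{equation}

\textbf{Step 2: Sufficiency.} Fix $k_*\ge k_1$ and put $R=\dist(x_{k_*},S)+\|v_{k_*}\|$. By \eqref{eq:dsys}, $R\le C(\dist(x_{k_*},S)+k_*\|x_{k_*}-x_{k_*-1}\|)$. Summing \eqref{eq:dv} and using \eqref{eq:dsys}, we see that it suffices to prove $\sum_{k>k_*}\eta_k\|w_k\|\le C^{n^2}R$. Inequality \eqref{eq:denergy} gives the analogue of \eqref{eq:apriori}. This settles the case $\sum\eta_k<+\infty$, and it will give (d) in the other case.

Suppose that $\sum\eta_k=+\infty$, and put $\tau_k=\sum_{k_*<l\le k}\eta_l$. Let $k(\tau)$ be the first index $k\geq k_*$ with $\tau_k\ge\tau$, so that $\tau\le\tau_{k(\tau)}\le\tau+\frac12$. Define $x,u,v,w,\gamma$ at time $\tau$ by their values at the index $k(\tau)$. Let $y$ be piecewise affine with $y(\tau_k)=y_k$. Then $\mathrm dy/\mathrm d\tau=-w$ and $\int_0^\sigma\gamma\le C\gamma(\sigma)$. So \eqref{eq:exp} and (b) hold as in Theorem~\ref{thm:suff}, with the same $E$ and some $r\le1/2$.

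Since $1+b_k\ge e^{\eta_k/2}$, iterating \eqref{eq:dv} gives \eqref{eq:vconv} at the points $\tau_k$, up to a constant factor. For $\sigma\in[\tau,\tau+\frac12]$ we therefore have $\|v(\sigma)\|+\|y_{k(\sigma)}-y(\tau)\|\le C\rho(\tau)$. The averaging argument in Step~3 of Theorem~\ref{thm:suff} then gives (a).

For (c), sum \eqref{eq:denergy} over $k(i)<k\le k(j)$. The two ends are controlled by
\[
\V_{k(i)}(z)+\int_i^{\tau_{k(i)}}\|w\|^2\le C\big(\|y(i)-z\|^2+\rho(i)^2\big),\qquad
\|y(j)-y_{k(j)}\|^2\le\int_j^{\tau_{k(j)}}\|w\|^2 ,
\]
and the last integral is part of the summed dissipation. Proposition~\ref{prop:crit} gives the required bound.

\textbf{Step 3: Necessity.} We check that Lemma~\ref{lem:step} holds for \eqref{eq:alg}. The final assertion of Lemma~\ref{lem:energy} follows in the same way from \eqref{eq:denergy}, and gives $\V_k(\bar x)\to0$. Each step of \eqref{eq:alg} evaluates a resolvent of $A_{\gamma_{k+1}}$. Thus \eqref{eq:pert}, applied to the operators and to their Yosida approximations, gives the analogue of \eqref{eq:cont}.

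Take indices $s<T$, with $T$ in a sequence along which $\gamma_T/\sum_{k\le T}\gamma_k\eta_k\to0$. Put $\omega=\Lambda/\sum_{s<k\le T}\gamma_k\eta_k$. Replace $z(t)$ by the implicit Euler sequence
\[
z_s=\bar x,\qquad z_k-z_{k-1}=-\eta_k\hat w_k,\qquad\hat w_k=\omega\gamma_kB_{\xi,\varepsilon}(z_k).
\]
It stays in $\D(\xi,\varrho)$, because the resolvents of $B_{\xi,\varepsilon}$ are nonexpansive and fix $\xi$. Its steps $\omega\gamma_k\eta_k$ sum to $\Lambda$ and are at most $M\omega\gamma_T\to0$, so it approximates $\zeta$ uniformly. The computation leading to \eqref{eq:denergy}, combined with $\ip{w_k-\hat w_k}{z_k-u_k}\le0$, gives
\[
\V_k(z_k)-\V_{k-1}(z_{k-1})\le\eta_k\|\hat w_k\|^2/\theta .
\]
The sum of the right-hand sides is $O(\omega\gamma_T)$, which tends to $0$. This proves the lemma. The induction in the proof of Theorem~\ref{thm:nec} is unchanged.
\end{proof}

\subsection{The proximal point method}

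For subdifferentials of convex functions with a minimizer, proximal sequences in $\R^n$ are self-contracted and have finite length \cite{DDDL}. For monotone operators, the step sizes must grow geometrically in the following sense.

\begin{theorem}\label{thm:ppa}
Let $n\ge2$ and $0<\lambda_j\le M\lambda_k$ for $j\le k$. The sequences $x_k=J_{\lambda_kA}x_{k-1}$ have finite length for all maximally monotone operators with a zero in $\R^n$ if and only if $\sum_{j\le k}\lambda_j=O(\lambda_k)$. In that case the length is at most $C^{n^2}\dist(x_0,S)$, with $C$ depending only on the step sizes.
\end{theorem}

\begin{proof}
On $(k-1,k]$ put $u=x_k$, $w=x_{k-1}-x_k$ and $\gamma=\lambda_k$, and extend these functions to $0$ by continuity. Take $y(0)=x_0$, so that $y(k)=x_k$, and $R=\dist(x_0,S)$. The growth condition gives \eqref{eq:exp} and (b), with $E$ as in Theorem~\ref{thm:suff}. Hypothesis (a) holds because $\|u-y\|\le\|w\|\le e^r\rho$. Hypotheses (c) and (d) follow from the identity
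\[
\|x_k-z\|^2+\|x_{k-1}-x_k\|^2=\|x_{k-1}-z\|^2+2\ip{x_{k-1}-x_k}{z-x_k}.
\]
Proposition~\ref{prop:crit} proves sufficiency.

For necessity we again check Lemma~\ref{lem:step}. The sequence for $A$ converges to some $\bar x\in D$ \cite{Roc}. Define $\omega$ and $z_k$ as in Step~3 above, with $\eta_k=1$ and $\gamma_k=\lambda_k$. Since $A$ vanishes on $D$, the sequence $(z_k)$ is itself a proximal sequence for $A+\omega B_{\xi,\varepsilon}$. The iterates for this operator therefore satisfy $\|x_k-z_k\|\le\|x_s-\bar x\|$ for $s\le k\le T$. By \eqref{eq:pert}, the right-hand side is small if first $s$ and then $T$ are large. We conclude as in Theorem~\ref{thm:nec}.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass:M}, condition \eqref{G} decides whether \HR\ has trajectories of finite length for all monotone inclusions in $\R^n$. The rapid growth of the Yosida parameter in \cite{AP,LS} thus does more than ensure convergence: it bounds the distance travelled, uniformly over all operators. The same is true of the associated algorithms. We have not determined the optimal dependence on the dimension. When $\int\eta=+\infty$, the best constant in \eqref{eq:main} lies between $\sqrt n/2$ and $C^{n^2}$.

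\end{document}
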